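# The exact class of convex values in Michael's selection theorem for separable Banach spaces, with applications to quasiequilibria

Claude

*Autonomous unpublished manuscript*

**Keywords:** Michael's selection theorem; Inside point; Face relative interior; Quasiequilibrium problem; Generalized Nash equilibrium problem

**Abstract.** Let $\mathcal S$ be a family of nonempty convex subsets of a separable Banach space, containing all polytopes. We prove that every lower semicontinuous map on a metrizable space with values in $\mathcal S$ has a continuous selection if and only if each member of $\mathcal S$ contains the face relative interior of its closure. Thus there is a largest such family, and in infinite dimension it is strictly larger than the class defined by Michael through inside points. For affinely invariant families containing the polytopes, the criterion extends to arbitrary sets, whose closures are then forced to be convex. We deduce existence results for quasiequilibria and generalized Nash equilibria on compact convex sets. For games, no further convex set can be added to the admissible constraint values. For quasiequilibria the same holds among translation invariant classes.

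## 1. Introduction

Let $C$ be a compact convex subset of a Banach space $\mathbb X$, let $K:C\rightrightarrows C$ be a set-valued map and let $f:C\times C\to\mathbb R$. A solution of the *quasiequilibrium problem* (QEP) is a point $\bar x\in C$ with

$$\bar x\in K(\bar x)\quad\text{and}\quad f(\bar x,y)\ge 0,\quad\forall y\in K(\bar x).$$

Quasivariational inequalities and generalized Nash games are the main instances.

The classical existence theorems rest on Kakutani's theorem and need $K$ to be both upper and lower semicontinuous. Cubiotti [4] showed that in finite dimension the upper semicontinuity can be replaced by the closedness of the fixed point set of $K$, with arbitrary nonempty convex values. In infinite dimension the values must be restricted. Cubiotti and Yao [5] treated games whose constraint maps are Hausdorff lower semicontinuous and have closed values with relative interior points. Castellani and Giuli [1] needed only lower semicontinuity in separable Banach spaces. They took the values in Michael's class $\mathcal D(\mathbb X)$, which consists of the convex sets containing all inside points of their closure. Later developments include [2,3].

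The class $\mathcal D(\mathbb X)$ enters through Michael's theorem [13, Theorem 3.1‴], which [1] presents as one possible answer to a general question: for which families of sets does every lower semicontinuous map have a continuous selection? Examples 6.2 and 6.3 of [13] show that some restriction on nonclosed convex values is needed. Much of the later work concerns one special kind of family, the relatively closed convex subsets of a fixed $G_\delta$ set. For these, Gutev and Valov [10] proved a selection theorem on $C$-spaces, Filippov [8] gave a counterexample in general, and Michael and Namioka [16] characterized the convex $G_\delta$ sets for which the theorem holds (see the survey [17]). These results do not decide whether $\mathcal D(\mathbb X)$ can be enlarged, or whether a largest class exists. The second point is delicate, since a map may take its values in two good families at once.

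We answer both questions. Let $\mathbb X$ be separable, and let $\mathcal E(\mathbb X)$ be the family of nonempty sets $A$ such that $\operatorname{cl}A$ is convex and $A$ contains the *face relative interior* of $\operatorname{cl}A$, a notion due to Díaz Millán and Roshchina [6]. Let $\mathcal S$ be a family of nonempty sets containing all polytopes.

- If the members of $\mathcal S$ have convex closure, the selection theorem holds for $\mathcal S$ on all metrizable domains exactly when $\mathcal S\subseteq\mathcal E(\mathbb X)$ (Theorem 3.2). A single convex set outside $\mathcal E(\mathbb X)$, together with polytopes, already gives a counterexample on the Hilbert cube.
- If $\mathcal S$ is affinely invariant, the same criterion holds on the domain $[0,1]$, with no convexity assumption (Theorem 3.3).
- Let $\mathbb X$ be infinite-dimensional and fix a metrizable domain containing a Cantor set. A largest good family $\mathcal S$ of sets with convex closure exists for this domain exactly when the domain has a strongly infinite-dimensional subspace (Theorem 3.4).

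The sufficiency of the criterion comes from Michael's own argument. Our main contribution is its necessity.

Section 2 compares inside points with the face relative interior. Section 3 contains the selection results. Section 4 extends the existence theorems of [1] to $\mathcal E(\mathbb X)$ and proves converses.

We now fix the notation. Unless otherwise stated, $\mathbb X$ is a real separable Banach space with dual $\mathbb X^*$. A *polytope* is the convex hull of a nonempty finite set. We write $[t]_a^b=\max\{a,\min\{t,b\}\}$ and $\operatorname{fix}K=\{x:x\in K(x)\}$. In a metric space we put $\delta(x,M)=\min\{1,\operatorname{dist}(x,M)\}$, with $\delta(x,\emptyset)=1$.

A map $F:T\rightrightarrows\mathbb X$ is *lower semicontinuous* if $\{x:F(x)\cap\Omega\ne\emptyset\}$ is open for each open $\Omega\subseteq\mathbb X$. This property is unchanged when the values are replaced by their closures. For metrizable $T$ it means that $\operatorname{dist}(y,F(x_k))\to0$ whenever $x_k\to x$ and $y\in F(x)$. A family $\mathcal S$ of nonempty subsets of $\mathbb X$ is *selectable over* $T$ if every lower semicontinuous map on $T$ with values in $\mathcal S$ has a continuous selection.

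## 2. Inside points and face relative interior

Let $B\subseteq\mathbb X$ be nonempty, closed and convex. A *face* of $B$ is a convex subset which contains the endpoints of every segment of $B$ whose relative interior it meets. The set $I(B)$ of *inside points* consists of the points of $B$ lying in no proper closed face. Michael's class $\mathcal D(\mathbb X)$ consists of the nonempty convex sets $A$ with $I(\operatorname{cl}A)\subseteq A$.

The smallest face containing a point $p\in B$ is

$$B_p=\{y\in B: p+\varepsilon(p-y)\in B\text{ for some }\varepsilon>0\},$$

see [6, Proposition 2.7]. Equivalently, a point $y\in B$ belongs to $B_p$ when $p=\lambda y+(1-\lambda)z$ for some $z\in B$ and $\lambda\in(0,1)$.

**Definition 2.1** ([6]). The *face relative interior* of $B$ is

$$\operatorname{fri}(B)=\{p\in B: B_p\text{ is dense in }B\}.$$

Items (ii) and (iii) below are contained in [6]. We include the short proofs.

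**Lemma 2.1.** *Let $B\subseteq\mathbb X$ be nonempty, closed and convex.*

(i) $\operatorname{fri}(B)\subseteq I(B)$.

(ii) *If $p\in\operatorname{fri}(B)$, $q\in B$ and $t\in(0,1]$, then $tp+(1-t)q\in\operatorname{fri}(B)$.*

(iii) *If $(y_n)$ is a dense sequence in $B$ and $p=\sum_n\lambda_ny_n$, where all $\lambda_n>0$ and $\sum_n\lambda_n=1$, then $p\in\operatorname{fri}(B)$.*

**Proof.** A closed face containing $p$ contains $\operatorname{cl}B_p$, which gives (i). A face containing $tp+(1-t)q$ contains $p$, hence $B_p$, which gives (ii). In (iii), both $p$ and $z_n=(1-\lambda_n)^{-1}\sum_{k\ne n}\lambda_ky_k$ belong to $B$, because $B$ is closed and convex. Since $p=\lambda_ny_n+(1-\lambda_n)z_n$, every $y_n$ belongs to $B_p$. □

In particular $\operatorname{fri}(B)$ is nonempty, convex and dense in $B$.

**Definition 2.2.** We set

$$\mathcal E(\mathbb X)=\{A\subseteq\mathbb X: A\neq\emptyset,\ \operatorname{cl}A\text{ is convex and }\operatorname{fri}(\operatorname{cl}A)\subseteq A\}.$$

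This family is invariant under affine homeomorphisms of $\mathbb X$, and it contains $\mathcal D(\mathbb X)$ by Lemma 2.1(i). The next example shows that in infinite dimension it contains further convex sets. In both examples $\mathbb X$ is infinite-dimensional and $u_0,u_1,\dots$ are unit vectors admitting biorthogonal functionals.

**Example 2.1.** Put $q=\sum_{n\ge1}2^{-n}u_n$ and consider the compact convex sets

$$D=\Big\{\sum_{n\ge1}t_nu_n:-4^{-n}\le t_n\le2^{-n}\Big\},\qquad B=\operatorname{conv}\big(D\cup\{q+u_0,q-u_0\}\big).$$

The finite sums in $D$ belong to $B_0$ and are dense in $D$. A closed face of $B$ containing $0$ therefore contains $D$, hence $q$, hence $q\pm u_0$. So $0\in I(B)$.

Suppose that some $y\in B_0$ lies outside $D$. Then $0=\alpha q+\beta u_0+(1-\alpha)z$ with $\alpha\in(0,1]$, $\beta\in\mathbb R$ and $z\in D$. The $n$-th coordinate gives $\alpha2^{-n}\le4^{-n}$ for every $n$, which is impossible. Thus $B_0\subseteq D$ and $0\notin\operatorname{fri}(B)$. The relatively compact convex set $\operatorname{fri}(B)$ consequently belongs to $\mathcal E(\mathbb X)\setminus\mathcal D(\mathbb X)$.

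**Example 2.2.** A relatively open convex subset of a compact convex set need not belong to $\mathcal E(\mathbb X)$. Let

$$C=\Big\{\sum_{n\ge1}2^{-n}t_nu_n:1\ge t_1\ge t_2\ge\dots\ge0\Big\},$$

and let $A\subseteq C$ be defined by $\inf_nt_n<1/2$. The set $A$ is open in $C$. It is convex because the infimum is a limit, and it is dense because it contains the finite sums. Let $p$ correspond to $t_n=1/2+2^{-n-1}$. All the inequalities defining $C$ are strict at $p$, so $C_p$ contains every finite sum in $C$. Hence $p\in\operatorname{fri}(C)\setminus A$.

The property behind our converse results is that $B$ can be exhausted by polytopes surrounding any given point of $\operatorname{fri}(B)$.

**Lemma 2.2.** *Let $B\subseteq\mathbb X$ be closed and convex with $0\in\operatorname{fri}(B)$, and let $d\in\{0,1,\dots,\infty\}$ be the dimension of $\operatorname{span}B$. There exist $e_n\in\mathbb X$ with $\|e_n\|\le1$, functionals $e_n^*\in\mathbb X^*$ $(n\ge1)$, and polytopes $\{0\}=P_0\subseteq P_1\subseteq\dots\subseteq B$ such that:*

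(i) *$(e_n,e_n^*)_{n\le d}$ is biorthogonal, while $e_n=0$ and $e_n^*=0$ for $n>d$;*

(ii) *the $e_n^*$ separate the points of $\operatorname{cl}\operatorname{span}B$;*

(iii) *$\pm e_n\in P_n$, and $P_n$ is a neighborhood of $0$ in $E_n=\operatorname{span}\{e_1,\dots,e_n\}$;*

(iv) *$\bigcup_nP_n$ is dense in $B$.*

**Proof.** Choose a sequence $(y_k)$ in $B_0$ which is dense in $B$, and let $E$ be its linear span. The vectors $y$ such that $\pm\varepsilon y\in B$ for some $\varepsilon>0$ form a linear space. This space contains each $y_k$, and so it contains $E$.

Markushevich's theorem [11, Section 1.3] states that an infinite-dimensional space $E$ spanned by a sequence has an algebraic basis $(e_n)$ with biorthogonal functionals that separate the points of $\operatorname{cl}E$. If $E$ is finite-dimensional, take any basis and complete the two sequences by zeros. Extend the functionals to $\mathbb X$, and rescale so that $\|e_n\|\le1$ and $\pm e_n\in B$. Then

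$$P_n=\operatorname{conv}\big(\{0,\pm e_1,\dots,\pm e_n\}\cup(\{y_1,\dots,y_n\}\cap E_n)\big)$$

satisfies (iii). It also satisfies (iv), since each $y_k$ lies in $P_n$ for large $n$. □

## 3. The selection results

We use two facts from [13]. The first is Theorem 3.2″ combined with Proposition 1.4, and does not need separability. The second is Lemma 5.2.

**Theorem 3.1** (Michael). *Let $G:T\rightrightarrows\mathbb X$ be lower semicontinuous with nonempty closed convex values.*

(i) *If $T$ is metrizable, every continuous selection of $G$ on a closed subset of $T$ extends to a continuous selection on $T$.*

(ii) *If $T$ is a perfectly normal $T_1$ space, there are continuous selections $\varphi_1,\varphi_2,\dots$ of $G$ such that $\{\varphi_n(x):n\ge1\}$ is dense in $G(x)$ for every $x\in T$.*

The series that Michael used to reach the inside points in fact takes its values in the face relative interior.

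**Lemma 3.1.** *Under the assumptions of Theorem 3.1(ii), there is a continuous $\varphi:T\to\mathbb X$ with $\varphi(x)\in\operatorname{fri}(G(x))$ for all $x$. Consequently $\mathcal E(\mathbb X)$ is selectable over $T$.*

**Proof.** Put $\lambda_n=2^{-n}/(1+\|\varphi_n-\varphi_1\|)$ for $n\ge2$, and $\lambda_1=1-\sum_{n\ge2}\lambda_n>0$. Let

$$\varphi=\sum_{n\ge1}\lambda_n\varphi_n=\varphi_1+\sum_{n\ge2}\lambda_n(\varphi_n-\varphi_1).$$

The last series converges uniformly, and Lemma 2.1(iii) applies at each point. For a map $F$ with values in $\mathcal E(\mathbb X)$, take $G=\operatorname{cl}F$. □

A metrizable space $Z$ is *strongly infinite-dimensional* if it has a sequence of pairs $(L_n^-,L_n^+)$ of disjoint closed sets with the following property: any continuous functions $g_n:Z\to\mathbb R$ with $g_n<0$ on $L_n^-$ and $g_n>0$ on $L_n^+$ have a common zero. This is the usual definition [7, Chapter 6], with partitions written as zero sets. The Hilbert cube $Q=[-1,1]^{\mathbb N}$ is an example. Indeed, for $L_n^\pm=\{x:x_n=\pm1\}$, any fixed point of $x\mapsto([x_n-g_n(x)]_{-1}^1)_n$ is a common zero.

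**Theorem 3.2.** *Let $\mathbb X$ be a separable Banach space and let $\mathcal S$ be a family of nonempty subsets of $\mathbb X$ with convex closure, containing all polytopes. The following are equivalent:*

(a) *$\mathcal S$ is selectable over every perfectly normal $T_1$ space;*

(b) *$\mathcal S$ is selectable over the Hilbert cube;*

(c) *$\mathcal S$ is selectable over some metrizable space having a strongly infinite-dimensional subspace;*

(d) $\mathcal S\subseteq\mathcal E(\mathbb X)$.

The proof uses the following construction, which will be needed again in Section 4. Let $A\subseteq\mathbb X$ have convex closure $B$ with $0\in\operatorname{fri}(B)$, and take $d,e_n,e_n^*,P_n$ from Lemma 2.2. Let $T$ be metrizable and let $a_n,b_n:T\to[0,1]$ be continuous. Denote by $\nu(x)$ the least $n\le d$ with $a_n(x)b_n(x)=0$, and put $\nu(x)=\infty$ if there is none. Define

$$\tau_n=2^{-n}(a_n-b_n)\prod_{j<n}a_jb_j$$

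and

$$F(x)=\begin{cases}(1-|\tau_n(x)|)P_{n-1}+\tau_n(x)e_n&\text{if }\nu(x)=n<\infty,\\ A&\text{if }\nu(x)=\infty.\end{cases}\tag{1}$$

If $\nu(x)=n<\infty$, then $F(x)$ is a polytope contained in $P_n$, and

$$\langle e_n^*,y\rangle=\tau_n(x)\quad\forall y\in F(x),\qquad\operatorname{sign}\tau_n(x)=\operatorname{sign}\big(a_n(x)-b_n(x)\big).\tag{2}$$

**Lemma 3.2.** *The map $F$ defined by (1) is lower semicontinuous.*

**Proof.** Let $x_k\to x$ and $y\in F(x)$, and put $m_k=\nu(x_k)$. Since the sequence is arbitrary, it suffices to prove that $\operatorname{dist}(y,F(x_k))\to0$ along a subsequence. This is clear if $m_k=\infty$ infinitely often, because $y\in B=\operatorname{cl}A$. So assume that all $m_k$ are finite. Then

$$\operatorname{dist}(z,F(x_k))\le|\tau_{m_k}(x_k)|\,(1+\|z\|),\quad\forall z\in P_{m_k-1}.\tag{3}$$

By continuity, if $j\le d$ and $j<\nu(x)$, then $m_k>j$ for large $k$.

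Suppose that $\nu(x)=\infty$. Then necessarily $d=\infty$ and $m_k\to\infty$. Since $|\tau_m|\le2^{-m}$, (3) gives $\operatorname{dist}(z,F(x_k))\to0$ for every $z\in\bigcup_nP_n$. By density the same holds for $z=y$.

Suppose that $\nu(x)=n<\infty$. If $m_k=n$ infinitely often, the claim follows from the continuity of $\tau_n$. Otherwise $m_k>n$ for large $k$. Then $y\in P_n\subseteq P_{m_k-1}$ and

$$|\tau_{m_k}(x_k)|\le a_n(x_k)b_n(x_k)\to0,$$

so (3) applies again. □

**Proof of Theorem 3.2.** The implications (a)⇒(b)⇒(c) are clear, and (d)⇒(a) is Lemma 3.1.

Assume (c) for a metric space $T$, and let the pairs $(L_n^-,L_n^+)$ witness that $Z\subseteq T$ is strongly infinite-dimensional. Suppose that some $A\in\mathcal S$ omits a point of $\operatorname{fri}(\operatorname{cl}A)$. Translating the whole family by one vector preserves the assumptions, so we may take this point to be $0$. Define $F$ by (1) with

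$$a_n=\delta(\cdot,L_n^-),\qquad b_n=\delta(\cdot,L_n^+).$$

On $Z$, the zero sets of $a_n$ and $b_n$ are the disjoint sets $L_n^-$ and $L_n^+$. By Lemma 3.2 and (c), $F$ has a continuous selection $\varphi$. Put

$$f_n=\langle e_n^*,\varphi\rangle,\qquad\rho_n=\sum_{j<n}|f_j|.$$

Let $x\in Z$ with $\nu(x)=n<\infty$. By (2), either $x\in L_n^+$ and $f_n(x)>0$, or $x\in L_n^-$ and $f_n(x)<0$. In particular, for $x\in Z$, the equality $\rho_n(x)=0$ implies $\nu(x)\ge n$.

With $f_n^\pm=\max\{\pm f_n,0\}$, define on $Z$

$$g_n=a_n(f_n^++\rho_n)-b_n(f_n^-+\rho_n)\quad(n\le d),\qquad g_n=a_n-b_n\quad(n>d).$$

We claim that $g_n>0$ on $L_n^+$. There $b_n=0<a_n$, so only the case $n\le d$ and $\rho_n(x)=0$ needs attention. In that case $\nu(x)=n$, hence $f_n(x)>0$ and $g_n(x)>0$. In the same way $g_n<0$ on $L_n^-$.

The functions $g_n$ therefore have a common zero $x\in Z$. This point lies in none of the sets $L_n^\pm$. Hence all $a_n(x)$ and $b_n(x)$ are positive, and $F(x)=A$. If $n\le d$ and $\rho_n(x)=0$, then $g_n(x)=0$ reads $a_n(x)f_n^+(x)=b_n(x)f_n^-(x)$, which forces $f_n(x)=0$. By induction all $f_n(x)$ vanish. Lemma 2.2(ii) gives $0=\varphi(x)\in A$, a contradiction. □

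Thus the convex members of $\mathcal E(\mathbb X)$ form the largest family of convex sets that contains the polytopes and can replace $\mathcal D(\mathbb X)$ in Michael's theorem. For invariant families much smaller domains suffice as a test.

**Theorem 3.3.** *Let $\mathbb X$ be a separable Banach space and let $\mathcal S$ be a family of nonempty subsets of $\mathbb X$ containing all polytopes.*

(i) *Suppose that $\mathcal S$ is translation invariant and that its members have convex closure. Let $T$ be a metrizable space containing a Cantor set. Then $\mathcal S$ is selectable over $T$ if and only if $\mathcal S\subseteq\mathcal E(\mathbb X)$.*

(ii) *Suppose that $\mathcal S$ is invariant under all affine homeomorphisms of $\mathbb X$. Then $\mathcal S$ is selectable over $[0,1]$ if and only if $\mathcal S\subseteq\mathcal E(\mathbb X)$.*

**Proof.** By Lemma 3.1, only the necessity has to be proved.

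(i) By invariance, it suffices to take $A\in\mathcal S$ with $0\in\operatorname{fri}(B)$, where $B=\operatorname{cl}A$, and to show that $0\in A$. We use the notation of Lemma 2.2.

Let $\Sigma$ be the set of all finite or infinite sequences $s=(k_0,k_1,\dots)$ of nonnegative integers. Code $s$ by the binary sequence $0^{k_0}1\,0^{k_1}1\cdots$, completed by zeros when $s$ is finite. This identifies $\Sigma$ with a Cantor set in $T$. For finite $s$, let $sk$ denote $s$ followed by $k$, and let $[s]$ be the set of sequences beginning with $s$, including $s$ itself. Then $[s]$ is open in $\Sigma$, and $sk\to s$ as $k\to\infty$. For infinite $t$ with initial segments $t|m$, the sets $[t|m]$ form a neighborhood base at $t$ in $\Sigma$.

For $n\ge0$ choose an open ball $V_n$ of $E_n$, centered at $0$ and of radius at most $2^{-n}$, with $V_n\subseteq2^{-n-1}P_n$. Here $V_0=E_0=\{0\}$. Choose a sequence $(v_{n,k})_k$ in $V_n$ having every point of $V_n$ as a cluster point. For $s=(k_0,k_1,\dots)$ put $c(s)=\sum_jv_{j,k_j}$, and define

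$$F(s)=\begin{cases}c(s)+(1-2^{-n})P_n&\text{if }s\text{ has length }n<\infty,\\ c(s)+A&\text{if }s\text{ is infinite.}\end{cases}$$

Let $s$ have length $n$. Since $c(s)-c(sk)=-v_{n,k}\in2^{-n-1}P_n$, we have $F(s)\subseteq F(sk)$. For infinite $t\in[s]$ it follows that $F(s)\subseteq c(t|m)+B$ for all $m\ge n$, hence $F(s)\subseteq c(t)+B$. So $F(s)\subseteq\operatorname{cl}F(t)$ for every $t\in[s]$. Moreover, if $t$ is infinite and $y\in F(t)$, then $\operatorname{dist}(y,F(t|m))\to0$ by Lemma 2.2(iv). These two facts show that $F$ is lower semicontinuous on $\Sigma$.

Fix a dense sequence $(z_j)$ in $\mathbb X$. For $x\in T\setminus\Sigma$ let $F(x)=\operatorname{conv}\{z_1,\dots,z_{m(x)}\}$, where $m(x)$ is the least positive integer $m$ with $\operatorname{dist}(x,\Sigma)\ge1/m$. We have $m(x')\ge m(x)$ for $x'$ near $x$, and $m(x)\to\infty$ as $x$ approaches $\Sigma$. Hence $F$ is lower semicontinuous on $T$, and it has a continuous selection $\varphi$.

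We construct sequences $s_n$ of length $n$, each extending the previous one, with $\varphi(s_n)-c(s_n)\in V_n$. The empty sequence serves as $s_0$. Given $s_n$, choose $k_i\to\infty$ with $v_{n,k_i}\to\varphi(s_n)-c(s_n)$. The vectors

$$\varphi(s_nk_i)-c(s_nk_i)=\varphi(s_nk_i)-c(s_n)-v_{n,k_i}$$

lie in $E_{n+1}$ and tend to $0$. One of them belongs to $V_{n+1}$, and this determines $s_{n+1}$. The $s_n$ converge to an infinite sequence $t$, and $\varphi(t)=c(t)$. Since $\varphi(t)\in c(t)+A$, we obtain $0\in A$.

(ii) By (i), it suffices to prove that every $A\in\mathcal S$ has convex closure. The argument is modeled on the necessity of equi-local connectedness in [14]. Suppose the closure is not convex. After a translation, there are $b\ne0$ and $\lambda\in(0,1)$ such that $0,b\in A$ and $\eta=\operatorname{dist}(\lambda b,A)>0$. Choose $b^*\in\mathbb X^*$ with $\langle b^*,b\rangle=1$ and consider the isomorphisms

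$$\Lambda_ny=y-(1-1/n)\langle b^*,y\rangle b.$$

Let $t_n$ be the midpoint of $J_n=(\frac1{n+1},\frac1n)$. Put $F(0)=F(1/n)=\{0\}$, $F(t_n)=\{b/n\}$, and $F=\Lambda_n(A)$ on $J_n\setminus\{t_n\}$. Since $\Lambda_n(A)$ contains $0$ and $b/n$, the map $F$ is lower semicontinuous.

If $\varphi$ is a continuous selection, then $\Lambda_n^{-1}\varphi$ restricted to $[t_n,1/n]$ is a path in $A$ from $b$ to $0$. It passes through a point $y$ with $\langle b^*,y\rangle=\lambda$, and

$$\|\Lambda_ny\|\ge\|y-\lambda b\|-\|b\|/n\ge\eta-\|b\|/n.$$

This contradicts the continuity of $\varphi$ at $0$. □

Without invariance, the dimensional condition in Theorem 3.2(c) cannot be weakened. To prove this we need a supply of perturbations of a selection.

**Lemma 3.3.** *Let $(e_n^*)$ be a linearly independent sequence in $\mathbb X^*$. Let $G$ be a lower semicontinuous map on a metric space $T$ with nonempty closed convex values, and suppose that $G(x)=\mathbb X$ on a set $Z\subseteq T$. There are open sets $O_1\supseteq O_2\supseteq\dots\supseteq Z$ and continuous maps $\varphi,w_n:T\to\mathbb X$ such that:*

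(i) *$w_n=0$ outside $O_n$, $\langle e_n^*,w_n\rangle>0$ on $O_n$, and $\langle e_j^*,w_n\rangle=0$ for $j<n$;*

(ii) *for any continuous $v_n:O_n\to[0,1]$, extended by zero, the map $\psi=\varphi+\sum_nv_nw_n$ is continuous and $\psi(x)\in\operatorname{fri}(G(x))$ for all $x\in T$.*

**Proof.** Take $\varphi$ from Lemma 3.1 and let $O_0=T$. Suppose that $O_{n-1}$ is given. The map $\pi=(e_1^*,\dots,e_n^*):\mathbb X\to\mathbb R^n$ is onto. For $z\in Z$, Theorem 3.1(i) provides continuous selections $h_0,\dots,h_n$ of $G$ such that the points $\pi(h_i(z)-\varphi(z))$ span a simplex with $(0,\dots,0,1)$ in its interior. The barycentric coordinates of this point remain positive and continuous near $z$. So on an open neighborhood $U_z\subseteq O_{n-1}$ of $z$ there is a continuous $w$ with

$$\varphi(x)+w(x)\in G(x),\qquad\pi(w(x))=(0,\dots,0,1).$$

A partition of unity gives such a map $w$ on $O_n=\bigcup_{z\in Z}U_z$. Put

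$$w_n=2^{-n-1}\,\delta(\cdot,T\setminus O_n)\,\frac{w}{1+\|w\|}$$

on $O_n$, and $w_n=0$ elsewhere. Then (i) holds, each $v_nw_n$ is continuous on $T$, and the series in (ii) converges uniformly. Finally,

$$\psi=\tfrac12\varphi+\tfrac12\sum_{n\ge1}2^{-n}\big(\varphi+2^{n+1}v_nw_n\big),$$

and each map in parentheses is a selection of $G$. Lemma 2.1(ii) completes the proof. □

**Theorem 3.4.** *Let $\mathbb X$ be an infinite-dimensional separable Banach space and let $T$ be a metrizable space containing a Cantor set. Consider the families of nonempty subsets of $\mathbb X$ with convex closure which contain all polytopes and are selectable over $T$. There is a largest such family if and only if $T$ has a strongly infinite-dimensional subspace. In that case the largest family is $\mathcal E(\mathbb X)$.*

**Proof.** If $T$ has such a subspace, apply Theorem 3.2. Assume that it has none. We claim that $\mathcal E(\mathbb X)\cup\{\mathbb X\setminus\{0\}\}$ is selectable over $T$.

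Let $F$ be lower semicontinuous with values in this family. Apply Lemma 3.3 to $G=\operatorname{cl}F$ and $Z=\{x:F(x)=\mathbb X\setminus\{0\}\}$. The equations

$$\Big\langle e_n^*,\varphi+\sum_{j\le n}\sigma_jw_j\Big\rangle=0$$

define recursively continuous functions $\sigma_n:O_n\to\mathbb R$. By Lemma 3.3(i), if $x\in Z$ and $\psi(x)=0$, then $v_n(x)=\sigma_n(x)$ for every $n$. We choose the $v_n$ so that this never happens.

The space $Z$ is not strongly infinite-dimensional. Hence there are continuous $g_n:Z\to\mathbb R$ without a common zero, such that $g_n<0$ where $\sigma_n\le0$ and $g_n>0$ where $\sigma_n\ge1$. Put $M_n^\pm=\{x\in Z:\pm g_n(x)>0\}$. Neither of these two sets meets the closure of the other. Define on $O_n$

$$v_n=\big[\sigma_n+\delta(\cdot,M_n^+)-\delta(\cdot,M_n^-)\big]_0^1 .$$

On $M_n^-$ we have $\sigma_n<1$ and the added term is positive, so $v_n>\sigma_n$. Similarly $v_n<\sigma_n$ on $M_n^+$. The sets $M_n^\pm$ cover $Z$, so $\psi$ has no zero in $Z$. Thus $\psi$ is a continuous selection of $F$, and the claim is proved.

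By translation, $\mathcal E(\mathbb X)\cup\{\mathbb X\setminus\{p\}\}$ is selectable over $T$ for each $p\in\mathbb X$. A largest family would contain the translation invariant family formed by the polytopes and all the sets $\mathbb X\setminus\{p\}$. These sets are not in $\mathcal E(\mathbb X)$, so Theorem 3.3(i) gives a contradiction. □

The last proof uses a nonconvex set, and we do not know whether the same dividing line holds for families of convex sets. The next example shows that the Hilbert cube in Theorem 3.2 cannot be replaced by $[0,1]$, even for such families.

**Example 3.1.** Let $\mathbb X$ be infinite-dimensional, and take $(e_n,e_n^*)$ from Lemma 2.2 with $B=\mathbb X$. Let $H$ be the set of all $y$ whose coordinates $\langle e_n^*,y\rangle$ span a finite-dimensional vector space over $\mathbb Q$. This is a linear subspace containing every $e_n$, so it is dense. It omits $\sum_nt_ne_n$ whenever $(t_n)$ is absolutely summable and linearly independent over $\mathbb Q$. Hence $H\notin\mathcal E(\mathbb X)$.

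Nevertheless $\mathcal E(\mathbb X)\cup\{H\}$ is selectable over $[0,1]$. Given $F$, apply Lemma 3.3 to $G=\operatorname{cl}F$ and $Z=\{x:F(x)=H\}$. Once $v_1,\dots,v_{n-1}$ are chosen, put $\gamma_n=\langle e_n^*,\varphi+\sum_{j<n}v_jw_j\rangle$. Choose a continuous, locally piecewise affine function $\ell_n$ on $O_n$, whose pieces have rational coefficients, such that

$$\gamma_n<\ell_n<\gamma_n+\langle e_n^*,w_n\rangle.$$

Set $v_n=(\ell_n-\gamma_n)/\langle e_n^*,w_n\rangle$. For $x\in Z$ the coordinates of $\psi(x)$ are $\ell_n(x)\in\mathbb Q+\mathbb Qx$, so $\psi(x)\in H$.

**Example 3.2.** Without separability a largest family may fail to exist. In $\ell_1([0,1])$ let $H_t=\{y:y(t)>0\}$. As Michael observed [13, Example 6.3], the map $t\mapsto H_t$ is lower semicontinuous on $[0,1]$ and has no continuous selection.

On the other hand, the nonempty closed convex sets together with one fixed $H_t$ form a family selectable over every metric space $T$. Indeed, let $F$ be lower semicontinuous with such values, and let $\varphi$ be a continuous selection of $\operatorname{cl}F$. By Theorem 3.1(i) and a partition of unity, $\operatorname{cl}F$ has a continuous selection $h$ with values in $H_t$ on some open set $O\supseteq\{x:F(x)=H_t\}$. Then

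$$\varphi+\delta(\cdot,T\setminus O)\,\frac{h-\varphi}{1+\|h-\varphi\|},$$

extended by $\varphi$ outside $O$, is a continuous selection of $F$.

## 4. The existence results

Lemma 3.1 and Schauder's theorem [18] give the following extension of [1, Corollary 3.1].

**Corollary 4.1.** *Let $C\subseteq\mathbb X$ be nonempty, compact and convex. Every lower semicontinuous $K:C\rightrightarrows C$ with values in $\mathcal E(\mathbb X)$ has a fixed point.*

In [1], the passage from fixed points to equilibria is made by intersecting $K(x)$ with a strict sublevel set of $f(x,\cdot)$. The lemma used there concerns open subsets of $\mathbb X$, whereas the sublevel set is only open in $C$. By Example 2.2, such an intersection may fall outside $\mathcal E(\mathbb X)$. We avoid the intersection by using the face relative interior only away from $\operatorname{fix}K$. This also proves the results of [1] as stated there.

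**Lemma 4.1.** *For $i=1,\dots,N$, let $C_i$ be a nonempty compact convex subset of a separable Banach space $\mathbb X_i$, and put $C=\prod_iC_i$. Let $K_i:C\rightrightarrows C_i$ be lower semicontinuous with values in $\mathcal E(\mathbb X_i)$, and suppose that $K=\prod_iK_i$ has a closed fixed point set. Let $R_i:\operatorname{fix}K\rightrightarrows C_i$ have open graph in $\operatorname{fix}K\times C_i$, with $x^i\notin\operatorname{conv}R_i(x)$ for all $x\in\operatorname{fix}K$. Then there is $x\in\operatorname{fix}K$ such that $K_i(x)\cap R_i(x)=\emptyset$ for all $i$.*

**Proof.** Suppose not. For each $z\in\operatorname{fix}K$, Theorem 3.1(i) gives an index $i$ and a continuous selection $h$ of $\operatorname{cl}K_i$ with $h(z)\in R_i(z)$. Then $h(x)\in R_i(x)$ on a neighborhood of $z$ in $\operatorname{fix}K$. Take a finite subcover, with indices $i_k$, selections $h_k$ and a subordinate partition of unity $(\alpha_k)$. On $\operatorname{fix}K$ define

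$$\psi^i(x)=x^i+\sum_{k:\,i_k=i}\alpha_k(x)\big(h_k(x)-x^i\big)\in\operatorname{cl}K_i(x).$$

Given $x\in\operatorname{fix}K$, choose $i$ with $\sum_{i_k=i}\alpha_k(x)>0$. The equality $\psi^i(x)=x^i$ would give $x^i\in\operatorname{conv}R_i(x)$. Hence $\psi=(\psi^i)_i$ has no fixed point in $\operatorname{fix}K$.

Extend each $\psi^i$ to a continuous selection of $\operatorname{cl}K_i$ on $C$. If $\operatorname{fix}K$ is empty, take any continuous selection. By Lemma 3.1, choose continuous $\varphi^i$ with $\varphi^i(x)\in\operatorname{fri}(\operatorname{cl}K_i(x))$. With $\beta=\delta(\cdot,\operatorname{fix}K)$, consider the continuous self-map of $C$

$$\chi=(1-\beta)\psi+\beta\varphi.$$

On $\operatorname{fix}K$ it coincides with $\psi$. If $x\notin\operatorname{fix}K$, then $\beta(x)>0$, so $\chi(x)\in K(x)$ by Lemma 2.1(ii), and therefore $\chi(x)\ne x$. Thus $\chi$ has no fixed point, contrary to Schauder's theorem. □

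**Theorem 4.1.** *Let $C$ be a nonempty compact convex subset of a separable Banach space $\mathbb X$. Let $K:C\rightrightarrows C$ be lower semicontinuous with values in $\mathcal E(\mathbb X)$ and with $\operatorname{fix}K$ closed. Suppose that, for every $x\in\operatorname{fix}K$, we have $f(x,x)\ge0$ and the set $\{y\in C:f(x,y)<0\}$ is convex. Suppose also that*

$$\{(x,y)\in\operatorname{fix}K\times C:f(x,y)<0\}$$

*is open in $\operatorname{fix}K\times C$. Then the QEP has a solution.*

**Proof.** Apply Lemma 4.1 with $N=1$ and $R_1(x)=\{y\in C:f(x,y)<0\}$. □

We turn to the generalized Nash equilibrium problem (GNEP). Player $i\in\{1,\dots,N\}$ has a strategy set $C_i$, a cost $\theta_i:\prod_jC_j\to\mathbb R$, and a feasible set $K_i(x^{-i})\subseteq C_i$ determined by the strategies $x^{-i}$ of the other players. Put $K(x)=\prod_iK_i(x^{-i})$. An equilibrium is a point $\bar x\in\operatorname{fix}K$ such that each $\bar x^i$ minimizes $\theta_i(\cdot,\bar x^{-i})$ on $K_i(\bar x^{-i})$.

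**Theorem 4.2.** *Let each $C_i$ be a nonempty compact convex subset of a separable Banach space $\mathbb X_i$. Suppose that each $K_i$ is lower semicontinuous with values in $\mathcal E(\mathbb X_i)$ and that $\operatorname{fix}K$ is closed. Suppose that each $\theta_i$ is continuous and that $\theta_i(\cdot,x^{-i})$ is quasiconvex for every $x\in\operatorname{fix}K$. Then the GNEP has an equilibrium.*

**Proof.** Apply Lemma 4.1 with $R_i(x)=\{y\in C_i:\theta_i(y,x^{-i})<\theta_i(x)\}$. □

Only relatively compact sets occur as values in these results. For such sets we have the following converse.

**Theorem 4.3.** *Let $\mathbb X$ be a separable Banach space. Let $A\subseteq\mathbb X$ be nonempty and relatively compact with convex closure, and suppose that $A\notin\mathcal E(\mathbb X)$.*

(i) *There are a nonempty compact convex set $C\subseteq\mathbb X$ and a lower semicontinuous $K:C\rightrightarrows C$ without fixed points, each value of which is a polytope or a translate of $A$.*

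(ii) *There is a three-player GNEP without feasible points, with nonempty compact convex strategy sets in $\mathbb X$ and lower semicontinuous constraint maps, each value of which is a polytope or $A$ itself.*

**Proof.** Choose $p\in\operatorname{fri}(\operatorname{cl}A)\setminus A$ and apply Lemma 2.2 to $B=\operatorname{cl}A-p$. The set

$$C=B+\Big\{\sum_nt_ne_n:|t_n|\le2^{-n}\Big\}$$

is compact, convex and contained in $\operatorname{cl}\operatorname{span}B$. On $C$ define the continuous maps

$$c_n(x)=\big[\langle e_n^*,x\rangle\big]_{-2^{-n}}^{2^{-n}},\qquad r(x)=\sum_nc_n(x)e_n.$$

Let $F$ be given by (1) for the set $A-p$, with $T=C$, $a_n=2^{-n}-c_n$ and $b_n=2^{-n}+c_n$. By Lemma 3.2, $K=r+F$ is lower semicontinuous. It maps $C$ into $C$, and its values are of the required form.

Suppose that $x\in K(x)$. If $\nu(x)=n<\infty$, then $|c_n(x)|=2^{-n}$. Applying (2) to $x-r(x)\in F(x)$ gives

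$$c_n(x)\big(\langle e_n^*,x\rangle-c_n(x)\big)=c_n(x)\tau_n(x)<0.$$

This is impossible, because the left-hand side is nonnegative by the definition of $c_n$. If $\nu(x)=\infty$, then $c_n(x)=\langle e_n^*,x\rangle$ for all $n$. Lemma 2.2(ii) gives $r(x)=x$, and so $0\in F(x)=A-p$, which is again impossible. This proves (i).

For (ii), take $C_1=\operatorname{cl}A$, $C_2=C_3=C$ and

$$K_1(x^2,x^3)=p+F(x^2),\qquad K_2(x^1,x^3)=\{x^3\},\qquad K_3(x^1,x^2)=\{r(x^2)+x^1-p\}.$$

A feasible point would satisfy $x^2=x^3\in r(x^2)+F(x^2)$, which was excluded above. □

We close by comparing these results with [1]. Theorems 4.1 and 4.2 contain Theorems 3.3 and 3.4 of that paper, and by Example 2.1 they admit more convex constraint sets in every infinite-dimensional separable Banach space. In Theorem 4.3 the fixed point sets are empty, hence closed. With $f=0$ and $\theta_i=0$, all assumptions of Theorems 4.1 and 4.2 then hold except the one on the values.

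Consequently, let $\mathcal S$ be a family of nonempty relatively compact convex subsets of $\mathbb X$ containing the polytopes. Theorem 4.2, with all $\mathbb X_i=\mathbb X$, is valid for constraint values in $\mathcal S$ if and only if $\mathcal S\subseteq\mathcal E(\mathbb X)$. If $\mathcal S$ is also translation invariant, the same equivalence holds for Corollary 4.1 and for Theorem 4.1.

## References

[1] M. Castellani, M. Giuli, An existence result for quasiequilibrium problems in separable Banach spaces, J. Math. Anal. Appl. 425 (2015) 85–95.

[2] M. Castellani, M. Giuli, M. Pappalardo, A Ky Fan minimax inequality for quasiequilibria on finite dimensional spaces, arXiv:1712.03583.

[3] J. Cotrina, A. Hantoute, A. Svensson, Coerciveness condition for quasi-equilibrium problems, arXiv:1901.09116.

[4] P. Cubiotti, Existence of Nash equilibria for generalized games without upper semicontinuity, Internat. J. Game Theory 26 (1997) 267–273.

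[5] P. Cubiotti, J.C. Yao, Nash equilibria of generalized games in normed spaces without upper semicontinuity, J. Global Optim. 46 (2010) 509–519.

[6] R. Díaz Millán, V. Roshchina, Face relative interior of convex sets in topological vector spaces, arXiv:2309.06699.

[7] R. Engelking, Theory of Dimensions, Finite and Infinite, Heldermann, Lemgo, 1995.

[8] V.V. Filippov, On a question of E.A. Michael, Comment. Math. Univ. Carolin. 45 (2004) 735–737.

[9] V. Gutev, Selections and higher separation axioms, arXiv:1805.07638. (Section 6 surveys point-avoiding selections and their link with weak infinite-dimensionality. That idea, found in [12,15], underlies our use of dimension in Theorems 3.2 and 3.4.)

[10] V. Gutev, V. Valov, Continuous selections and $C$-spaces, Proc. Amer. Math. Soc. 130 (2002) 233–242.

[11] P. Hájek, V. Montesinos Santalucía, J. Vanderwerff, V. Zizler, Biorthogonal Systems in Banach Spaces, Springer, New York, 2008.

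[12] A. Karassev, Michael's problem and weakly infinite-dimensional spaces, Topology Appl. 155 (2008).

[13] E. Michael, Continuous selections. I, Ann. of Math. 63 (1956) 361–382.

[14] E. Michael, Continuous selections. II, Ann. of Math. 64 (1956) 562–580.

[15] E. Michael, Continuous selections avoiding a set, Topology Appl. 28 (1988) 195–213.

[16] E. Michael, I. Namioka, A note on convex $G_\delta$-subsets of Banach spaces, Topology Appl. 155 (2008).

[17] D. Repovš, P.V. Semenov, Continuous selections of multivalued mappings, arXiv:1401.2257.

[18] J. Schauder, Der Fixpunktsatz in Funktionalräumen, Studia Math. 2 (1930) 171–180.
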